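# Which Constraints Can Replace Labels? A Dichotomy for Learning Linear Classifiers under Weak Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-training learns from unlabeled pairs whose hidden labels are known to be equal. We replace equality by an arbitrary finite list of relations on finitely many labels, keep the assumption of *weak dependence*, and determine which lists allow a linear classifier to be learned efficiently. They are exactly the *cores*: the lists for which no relabeling that merges two classes preserves all the constraints.

For a core, the classifier is learned up to the symmetries of the constraints, from unlabeled data alone and even if the relations are unknown. The time is polynomial for a constant multiplicative margin and quasi-polynomial for an inverse-polynomial margin. For every other list, the same task requires superpolynomial time under Learning with Errors (LWE), and time $2^{d^{\Omega(1)}}$ in dimension $d$ under subexponential LWE.

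**Keywords:** co-training, weak supervision, constraint satisfaction, linear classifier.

## 1. Introduction

In co-training (Blum and Mitchell, 1998), one piece of prior knowledge takes the place of labels: the two views of an example belong to the same class. Many other kinds of knowledge are used in the same way. Two items may be known to differ, the cells of a Sudoku row hold distinct digits, two handwritten digits have a given sum (Manhaeve et al., 2018), or categories obey an ontology (Balcan et al., 2013). In each case the learner sees unlabeled tuples whose hidden labels lie in some relation. It is natural to ask which relations suffice for efficient learning.

For equality and two classes, linear separators can be learned efficiently when the views are independent given the label (Balcan and Blum, 2010), because one view then supplies randomly noisy labels for the other. This route is narrow. It fails once the views are correlated, and with three classes even random noise is hard for statistical query algorithms (Diakonikolas et al., 2025). Blum and Mansour (2017) found a different route, which needs only weak dependence (Abney, 2002): a small fraction of the pairs is conditionally independent and the rest is arbitrary. They learn a bilinear form that is positive on the observed pairs, and use the pairs on which it is negative as certified non-examples. To guarantee that such pairs exist, they assume that the separators pass through the center of mass of the data.

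Here we classify all finite lists of relations, or *languages*, under weak dependence and with no centering assumption. A language is a *core* if every map of the labels that preserves its relations is a permutation.

- For **every** language, we efficiently find a classifier that obeys the constraints. If the language is a core, this recovers the target up to the symmetries of the language. The learner needs no labels and need not be told the relations (Theorem 10).
- For **every** language that is not a core, recovering the target is hard under LWE (Theorem 15). The obstacle is computational: polynomially many examples suffice unless two labels are fully interchangeable (Proposition 11).

The first statement covers "different class" constraints for any fixed number of classes, Sudoku rows, digit sums, and co-training supplemented by triples that are not all of one class. With two labels, the classification inverts that of Schaefer (1978). Languages on his NP-complete side, such as not-all-equal and one-in-three, are all easy to learn from. The hard languages are those that a constant assignment satisfies. For an intermediate case, take pairs of digits known to differ by exactly one. The data determine the digits up to reflection, and their parity can be learned efficiently up to a flip, but the digits themselves cannot be learned efficiently.

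Relabelings that preserve the constraints are known in neuro-symbolic learning as *reasoning shortcuts* (Marconato et al., 2023). Wang et al. (2023) give sample bounds under unambiguity conditions. He and Li (2025) characterize the success of risk minimization by uniqueness of the solution of a constraint problem, for hypotheses that already cluster the inputs correctly. Takemura et al. (2026) study the complexity of detecting shortcuts. These works do not bound the time needed to learn the classifier.

We borrow several ideas. Learning a polynomial inequality from the observed tuples, and transferring it to independent tuples by weak dependence, is due to Blum and Mansour. Our polynomials come from Newman (1964), used as in Beigel et al. (1995) and Klivans and Servedio (2008). Our rounding is related to exhaustive sampling for dense constraint problems (Arora et al., 1999; Goldreich et al., 1998). Cores are a standard notion (Hell and Nešetřil, 1992). Expressing lattice decryption by polynomial thresholds follows Klivans and Sherstov (2009) and Diakonikolas et al. (2022). The new steps are to learn *refutations* of unsatisfiable formulas, to round local satisfiability to a single classifier, and to hide a label inside any shortcut.

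Three limits should be kept in mind. The language is fixed, and our exponents grow quickly with it. The constraints are never violated in the data. Finally, some labels in our hard instances have inverse-polynomial probability. The algorithm handles such labels, so the dichotomy compares like with like, but we do not treat the variant in which every label has constant probability.

Section 2 sets up the model. Sections 3 and 4 describe the algorithm, Section 5 analyzes it, and Section 6 treats the languages that are not cores.

## 2. Model

The labels are $[k]=\{1,\dots,k\}$, with $k\ge2$. A *language* $\Gamma$ is a finite list of nonempty relations $R\subseteq[k]^{r_R}$ in which every label occurs. Let $r$ be the largest arity and $|\Gamma|$ the number of relations. Constants and degrees of polynomials may depend on $\Gamma$.

The domain $X\subset\mathbb Q^d$, $d\geq 2$, consists of points with $B$-bit coordinates, and $f:X\to[k]$ is an unknown target. Maps act on tuples entry by entry. For each $R$, the learner can sample a distribution $D_R$ on tuples $\mathbf x\in X^{r_R}$ with $f(\mathbf x)\in R$. It never sees a label.

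Let $\mu$ be the law of a random entry of an example from a uniformly chosen $D_R$. Every label has positive probability, and $\mu_a$ denotes $\mu$ conditioned on $f=a$.

### 2.1. Assumptions about the target function

**Assumption 1** *The target is linear with multiplicative margin $\rho\in(0,1)$. That is, there are $w_1,\dots,w_k\in\mathbb R^d$ such that, for all $x\in X$ and $a\ne f(x)$,*
$$w_{f(x)}^\top x>0,\qquad 0\le w_a^\top x\le(1-\rho)\,w_{f(x)}^\top x .$$

The usual margin is a special case. Suppose $\|x\|,\|w_a\|\le1$ and the top score leads by $\gamma$. Adding 1 to every score, through a constant coordinate, gives $\rho=\gamma/2$. A constant $\rho$ is also compatible with an exponentially small $\gamma$. For instance, a decision list has $\rho=1/2$ when its $j$-th rule contributes weight $3^{-j}$ to the score of its label.

### 2.2. Assumptions about the distribution

**Assumption 2** *The data are $\lambda$-weakly dependent: for all $R$, all $\mathbf a\in R$ and all $\mathbf x$,*
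$$D_R(\mathbf x)\ge\lambda\prod_i\mu_{a_i}(x_i).$$

The remaining mass of $D_R$ may be correlated in any way. Two consequences are immediate:
$$\mu(f=a)\ge\alpha:=\frac{\lambda}{|\Gamma|r},\qquad\qquad D_R(\mathbf x)\ge\lambda\,\mu^{r_R}(\mathbf x)\ \text{ whenever } f(\mathbf x)\in R. \tag{1}$$

Views with different distributions are modeled by giving them separate coordinates and separate labels. Thus co-training has labels $(i,y)$, for view $i\in\{1,2\}$ and class $y=\pm1$, and the single relation $\{((1,y),(2,y)):y=\pm1\}$. Assumption 2 is then the usual weak dependence, with the class probabilities absorbed into $\lambda$.

### 2.3. Notation

A *homomorphism* between two languages with the same arities is a map of labels that sends each relation into the corresponding one. An *endomorphism* is a homomorphism from $\Gamma$ to itself. A bijective endomorphism is an *automorphism*. Its inverse is one of its powers, and so is also an endomorphism. The language is a *core* if all its endomorphisms are automorphisms. Co-training is not a core, because of the map $(i,y)\mapsto(i,+1)$.

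Unlabeled data cannot distinguish $f$ from $\sigma\circ f$ for an automorphism $\sigma$. We therefore set
$$\mathrm{err}(h)=\min_\sigma\mu(h\ne\sigma\circ f),\qquad \mathrm{viol}(h)=\max_R\Pr_{\mathbf x\sim D_R}[h(\mathbf x)\notin R].$$
When the error is small, one labeled example per class identifies $\sigma$.

Write $VC(N,\epsilon,\delta)=O\big((N\log(1/\epsilon)+\log(1/\delta))/\epsilon\big)$. With this many examples, except with probability $\delta$, every consistent hypothesis from a class of VC dimension $N$ has error at most $\epsilon$ (Blumer et al., 1989).

A *constraint* on $n$ positions is $c=(R;i_1,\dots,i_{r_R})$, with distinct indices in $[n]$. A vector $\mathbf b\in[k]^n$ satisfies $c$ if $(b_{i_1},\dots,b_{i_{r_R}})\in R$. A *solution* of a set of constraints satisfies all of them.

## 3. Algorithm: overview

The learner sees only tuples that satisfy a relation, so nothing in the sample contradicts the guess that every tuple does. We need a source of non-examples.

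Logic provides one. Take two labels and the relation "different". Among any three points, some pair is not different. Suppose we have three functions $F_{12},F_{23},F_{13}$ of $(x_1,x_2,x_3)$ whose sum is identically zero, where $F_{ij}>0$ whenever $x_i$ and $x_j$ have different labels. On every triple, some $F_{ij}$ is at most zero, and this certifies that $x_i$ and $x_j$ have the same label. Positivity of $F_{ij}$ can be learned from observed pairs alone, and the zero sum is a linear condition on coefficients. The same works for every unsatisfiable set of constraints. We call such a family of functions a *refuter*.

Discarding the tuples that a refuter accuses leaves a relation $S_R$ on $X$ for each $R$. These relations contain nearly all the true tuples, and on almost every $m$ random points they are satisfiable, where $m$ is a constant of our choice. They may still contain false tuples, and they may have no global solution.

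To round them, we draw a few *anchor* points and label each one so that the labeling is likely to extend to further random points. A new point is classified as if it were the next anchor. Suppose every pair (true label, assigned label) that this rule commonly produces already appears on $r$ anchors. Then each true constraint on new points has a copy among the anchors, where it is satisfied. Otherwise the next anchor has a fair chance of supplying a missing pair, and this can happen only $k^2r$ times.

So far the language is arbitrary. If it is a core, weak dependence forces any classifier that obeys the constraints to be close to the target.

## 4. Algorithm

Let $\epsilon$ be the desired bound on $\mathrm{viol}$. Set $L=k^2r$, $\eta=\epsilon/(8|\Gamma|r)$ and $\pi=(\eta/2)^L$. For $j=L,\dots,0$ define
$$t_{L+1}=0,\quad t_j=kt_{j+1}+1,\qquad\qquad\beta_{L+1}=\tfrac12,\quad\beta_j=\eta\,(\beta_{j+1}/2)^k .$$
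Let $m=t_0$, let $\mathcal C$ be the set of all constraints on $m$ positions, and let $K=|\mathcal C|2^{|\mathcal C|}$. Then $m$ and $K$ are constants, while $1/\pi$ and $1/\beta_0$ are polynomial in $1/\epsilon$. The main loop is:

```
REPEAT ⌈log₂(2/δ)⌉ times:
    F ← GetRefuters()
    S ← GetRelations(F)
    REPEAT ⌈6/π⌉ times:
        FOR each h in GetHypo(S):
            IF verify(h) THEN RETURN h
RETURN FAIL
```

For $c\in\mathcal C$ with relation $R$, let $D_c$ be the distribution on $X^m$ with an example from $D_R$ in the positions of $c$ and independent draws from $\mu$ elsewhere. `GetRefuters` solves one linear program for each unsatisfiable set. The degree $\Delta=O(\log(2/\rho))$ comes from Lemma 3.

```
Function GetRefuters()
    FOR each unsatisfiable τ ⊆ C:
        For each c ∈ τ, draw n₁ points from D_c.
        Find polynomials F[τ,c], c ∈ τ, of degree ≤ Δ such that
            the sum over c ∈ τ of F[τ,c] is the zero polynomial,
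            F[τ,c](x) ≥ 1 for every point x drawn for c.
        If there are none, stop and report FAIL.
    RETURN F
```

A *context* for $c$ is a draw from $\mu$ for each position outside $c$. A tuple placed in the positions of $c$, together with a context, forms a point of $X^m$.

```
Function GetRelations(F)
    For each pair (τ,c), draw and store n₂ contexts for c.
    Let S_R be the set of tuples on which F[τ,c] > 0 for every (τ,c)
        such that c has relation R, and every context stored for (τ,c).
    RETURN S
```

The sets $S_R$ are represented by this membership test. For a sequence $\mathbf x$ of any length, let $S(\mathbf x)$ be the set of constraints $(R;i_1,\dots,i_{r_R})$ with $(x_{i_1},\dots,x_{i_{r_R}})\in S_R$.

A *state* of length $j\le L+1$ is a pair $(\mathbf z,\mathbf b)\in X^j\times[k]^j$. Its *risk* is
$$e(\mathbf z,\mathbf b)=\Pr_{\mathbf y\sim\mu^{t_j}}\big[\mathbf b\text{ does not extend to a solution of }S(\mathbf z,\mathbf y)\big].$$

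```
Function GetHypo(S)
    Start with the empty state (z,b).
    FOR j = 0,…,L:
        Draw and store n₃ blocks, each of t_{j+1} points from μ.
        Let h_j(x) be the first label a that minimizes the estimate
            of e((z,x),(b,a)) computed from these blocks.
        IF j < L: draw x from μ; append x to z and h_j(x) to b.
    RETURN h_0,…,h_L

Function verify(h)
    Draw n₄ examples from each D_R.
    RETURN TRUE iff, for every R, h violates R on at most an ε/2 fraction.
```

The sample sizes are
$$n_2=\lceil 8K/\beta_0\rceil,\qquad n_1=VC\Big((md+1)^\Delta,\ \lambda\xi,\ \tfrac1{8K}\Big)\ \text{ with }\ \xi=\frac{\pi}{16Kn_2L^r},$$
together with $n_3=\Theta(dB/\beta_0^2)$ and $n_4=\Theta(\epsilon^{-2}\log(1/(\pi\delta)))$, with sufficiently large constants.

## 5. Analysis

### 5.1. Analysis of `GetRefuters`

We first show that the linear programs are feasible.

**Lemma 3** *There is $\Delta=O(\log(2/\rho))$ with the following property. For every unsatisfiable $\tau\subseteq\mathcal C$ there are polynomials $F_c$, $c\in\tau$, of degree at most $\Delta$ that sum to zero, such that $F_c(\mathbf x)>0$ whenever $\mathbf x\in X^m$ and $f(\mathbf x)$ satisfies $c$.*

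**Proof** Let $J=\lceil\log_2(k/\rho)\rceil$ and $p(z)=\prod_{i=0}^J(z+2^{-i})$. For $z\in[2^{-J},1]$, every factor has $|2^{-i}-z|\le2^{-i}+z$. Some $i$ has $z\le2^{-i}\le2z$, and for this $i$ the ratio of the two sides is at most $1/3$. Hence $|p(-z)|\le p(z)/3$.

Put $s_a=w_a^\top x$ and $s=\sum_as_a>0$. Fix a constant $\ell$ with $9^\ell>|\mathcal C|k^m2^{km}$. For $a\neq b$ define the polynomial
$$g_{ab}(x)=\Big(s^{J+1}\,p\big((s_a-s_b)/s\big)\Big)^{2\ell}.$$
On $X$ we have $g_{ab}+g_{ba}>0$, since $p$ is positive on $[0,\infty)$. If $a=f(x)$, then $(s_a-s_b)/s\in[\rho/k,1]$, so $g_{ba}\le9^{-\ell}g_{ab}$. Define
$$Q=\prod_{a<b}(g_{ab}+g_{ba}),\qquad U_a=Q\prod_{b\ne a}\frac{g_{ab}}{g_{ab}+g_{ba}} .$$
Each $U_a$ is a polynomial of degree $O(J)$. On $X$,
$$0\le U_a\le Q,\qquad U_{f(x)}\ge2^{-k}Q,\qquad U_a\le9^{-\ell}Q\ \text{ for }a\ne f(x).$$

For each $\mathbf a\in[k]^m$, choose a constraint $v(\mathbf a)\in\tau$ that $\mathbf a$ violates. Let
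$$G_c(\mathbf x)=\sum_{\mathbf a:\,v(\mathbf a)=c}\ \prod_{i=1}^mU_{a_i}(x_i),\qquad F_c=\sum_{c'\in\tau}G_{c'}-|\tau|\,G_c .$$
The $F_c$ sum to zero and have degree $O(J)$.

The term $\mathbf a=f(\mathbf x)$ shows that $\sum_{c'}G_{c'}\ge2^{-km}\prod_iQ(x_i)$. If $f(\mathbf x)$ satisfies $c$, then every $\mathbf a$ in the sum for $G_c$ differs from $f(\mathbf x)$, so $G_c\le k^m9^{-\ell}\prod_iQ(x_i)$. By the choice of $\ell$, $F_c(\mathbf x)>0$. ■

**Lemma 4** *`GetRefuters` does not fail. With probability at least $7/8$, every pair $(\tau,c)$ satisfies*
$$\Pr_{\mathbf x\sim\mu^m}\big[f(\mathbf x)\text{ satisfies }c\text{ and }F_{\tau,c}(\mathbf x)\le0\big]\le\xi. \tag{2}$$

**Proof** A large multiple of the polynomials in Lemma 3 solves the program. The sets $\{F>0\}$ with $\deg F\le\Delta$ have VC dimension at most $(md+1)^\Delta$, and there are at most $K$ pairs. So with probability at least $7/8$, all pairs have $D_c(F_{\tau,c}\le0)\le\lambda\xi$. By (1), $D_c\ge\lambda\mu^m$ on the points whose labels satisfy $c$. ■

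### 5.2. Analysis of `GetRelations`

**Definition 5** *The relations $S$ are* good *if*

1. $\Pr_{\mathbf x\sim\mu^m}[S(\mathbf x)\text{ is unsatisfiable}]\le\beta_0$, *and*
2. $\sum_R\Pr_{\mathbf x\sim\mu^{r_R}}[f(\mathbf x)\in R,\ \mathbf x\notin S_R]\le\pi/(2L^r)$.

**Lemma 6** *If (2) holds for all pairs, then $S$ is good with probability at least $3/4$.*

**Proof** We bound the expectations of both quantities over the stored contexts.

Suppose $\tau=S(\mathbf x)$ is unsatisfiable. Its refuter sums to zero, so some $c\in S(\mathbf x)$ has $F_{\tau,c}(\mathbf x)\le0$. Now fix any pair $(\tau,c)$ and the entries of $\mathbf x$ in the positions of $c$. Let $\theta$ be the probability that a random context makes $F_{\tau,c}\le0$. The other entries of $\mathbf x$ form one random context, and the $n_2$ stored contexts are independent of it. Therefore
$$\Pr[c\in S(\mathbf x)\text{ and }F_{\tau,c}(\mathbf x)\le0]\le\theta(1-\theta)^{n_2}\le1/n_2 .$$
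Summing over pairs, the first quantity has expectation at most $K/n_2\le\beta_0/8$.

By (2), each stored context removes true tuples of expected measure at most $\xi$. The second quantity thus has expectation at most $Kn_2\xi=\pi/(16L^r)$. Markov's inequality completes the proof. ■

### 5.3. Analysis of `GetHypo`

Call a state of length $j$ *viable* if its risk is at most $\beta_j$. When $S$ is good, the empty state is viable. In any viable state, $\mathbf b$ is a solution of $S(\mathbf z)$, because $\beta_j<1$.

Call step $j$ *accurate* if its estimates are within $\beta_{j+1}/4$ of the risks, for all $x\in X$ and all labels. Since $|X|\le2^{O(dB)}$, Hoeffding's inequality shows that each step is accurate with probability at least $1/2$, whatever happened before it.

**Lemma 7** *Suppose $(\mathbf z,\mathbf b)$ is a viable state of length $j\le L$ and step $j$ is accurate. Then $((\mathbf z,x),(\mathbf b,h_j(x)))$ is viable with probability at least $1-\eta$ over $x\sim\mu$.*

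**Proof** Call $x$ *stuck* if $e((\mathbf z,x),(\mathbf b,a))>\beta_{j+1}/2$ for every label $a$. If $x$ is not stuck, accuracy implies that the label $h_j(x)$ gives risk at most $\beta_{j+1}$.

Draw $x$ and $k$ independent blocks $\mathbf y^1,\dots,\mathbf y^k$ of $t_{j+1}$ points each. This makes $t_j$ points in total. Suppose that for every $a$, the vector $(\mathbf b,a)$ fails to extend to a solution of $S(\mathbf z,x,\mathbf y^a)$. Then $\mathbf b$ does not extend to a solution on the whole sequence, since such a solution would give $x$ some label $a$ and could be restricted to $(\mathbf z,x,\mathbf y^a)$. Hence
$$\beta_j\ \ge\ e(\mathbf z,\mathbf b)\ \ge\ \Pr[x\text{ is stuck}]\cdot(\beta_{j+1}/2)^k ,$$
and $x$ is stuck with probability at most $\eta$. ■

**Lemma 8** *If $S$ is good, then with probability at least $\pi/2$ some $h_j$ returned by `GetHypo` has $\mathrm{viol}(h_j)\le\epsilon/4$.*

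**Proof** In a given state, let $N_{ab}$ count the anchors $z_i$ with $f(z_i)=a$ and $b_i=b$. Call the pair $(a,b)$ *saturated* if $N_{ab}\ge r$. The potential $\sum_{a,b}\min(N_{ab},r)$ is at most $L$. Call step $j$ *settled* if its state is viable and
$$\Pr_{x\sim\mu}\big[(f(x),h_j(x))\text{ is not saturated}\big]\le2\eta .$$

Consider a viable state whose length and potential both equal $j$. If $j=L$, all pairs are saturated and the step is settled. If $j<L$, the step is accurate with probability at least $1/2$. If it is accurate but not settled, Lemma 7 shows that with probability at least $\eta$ the next anchor keeps the state viable and raises the potential to $j+1$. By backward induction on $j$, some step is settled with probability at least $(\eta/2)^L=\pi$.

The $L$ anchors are independent draws from $\mu$. By Definition 5 and a union bound, except with probability $\pi/2$, every constraint satisfied by their true labels belongs to $S(\mathbf z)$. With probability at least $\pi/2$, this holds and some step $j$ is settled.

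Assume both events. Take $\mathbf x$ in the support of $D_R$ such that all pairs $(f(x_i),h_j(x_i))$ are saturated at step $j$. Choose distinct anchors carrying these same pairs. Their true labels form $f(\mathbf x)\in R$, so the corresponding constraint is in $S(\mathbf z)$. By viability, their assigned labels satisfy it, which says that $h_j(\mathbf x)\in R$.

The marginals of $D_R$ sum to at most $|\Gamma|r\,\mu$. An unsaturated pair therefore occurs in $\mathbf x\sim D_R$ with probability at most $2\eta|\Gamma|r=\epsilon/4$. ■

### 5.4. Analysis of `verify`

Except with probability $\delta/2$, all frequencies computed by `verify` are within $\epsilon/4$ of their means. It then accepts any hypothesis with $\mathrm{viol}\le\epsilon/4$ and none with $\mathrm{viol}>\epsilon$. The next lemma describes what an accepted hypothesis looks like. It plays the part of Lemma 13 of Blum and Mansour (2017).

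**Lemma 9** *Let $\Gamma'=(R')_{R\in\Gamma}$ be a language on at most $k$ labels. Suppose that $\Pr_{D_R}[h(\mathbf x)\notin R']\le\epsilon<\lambda k^{-r}$ for all $R$. Then there is a homomorphism from $\Gamma$ to $\Gamma'$. If $\Gamma'=\Gamma$ is a core, then $\mathrm{err}(h)\le k^r\epsilon/\lambda$.*

**Proof** By weak dependence,
$$\mathbf a\in R\quad\text{and}\quad\lambda\prod_i\mu_{a_i}(h=b_i)>\epsilon\qquad\Longrightarrow\qquad\mathbf b\in R'. \tag{3}$$
Let $\phi(a)$ be a most likely value of $h$ under $\mu_a$. It has probability at least $1/k$, so (3) shows that $\phi$ is a homomorphism.

If $\Gamma'=\Gamma$ is a core, then $\phi$ is an automorphism. Replacing $h$ by $\phi^{-1}\circ h$, we may assume that $\phi$ is the identity. Suppose $\mu_a(h=b)>k^{r-1}\epsilon/\lambda$ for some $b\ne a$. By (3), changing one occurrence of $a$ to $b$ keeps any tuple inside its relation. By repetition, so does changing all occurrences. The map that sends $a$ to $b$ and fixes the other labels is then a non-injective endomorphism, a contradiction. Hence $\mu_a(h\ne a)\le k^r\epsilon/\lambda$ for every $a$. ■

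For digits that differ by one, apply (3) to $h\bmod2$, with $R'$ the relation "different". It shows that $h\bmod 2$ equals the parity of the digit, up to a global flip and error $2\epsilon/\lambda$. This is the example from the introduction.

### 5.5. Correctness and complexity

**Theorem 10** *Fix a language $\Gamma$, and suppose Assumptions 1 and 2 hold. Given $\rho,\lambda,\epsilon,\delta$ and unlabeled examples, each of the following can be done with probability $1-\delta$, in time polynomial in $d^{\log(2/\rho)}$, $B$, $1/\lambda$, $1/\epsilon$ and $\log(1/\delta)$.*

*(a) Find a classifier $h$ with $\mathrm{viol}(h)\le\epsilon$.*

*(b) If $\Gamma$ is a core, find a linear classifier $g$ with $\mathrm{err}(g)\le\epsilon$.*

*(c) If $\Gamma$ is a core of which only the arities and a constant bound on $k$ are known, find a language isomorphic to $\Gamma$ and a linear classifier within $\epsilon$ of $\sigma\circ f$, for some isomorphism $\sigma$.*

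**Proof** (a) By Lemmas 4, 6 and 8, one pass of the outer loop produces a hypothesis with $\mathrm{viol}\le\epsilon/4$ with probability at least $1-\frac18-\frac14-e^{-3}>\frac12$. Some pass does so with probability at least $1-\delta/2$. The guarantee of `verify` gives correctness.

There are constantly many linear programs per pass, each with $d^{O(\log(2/\rho))}$ variables and $O(n_1)$ inequalities. A membership test for $S_R$ takes at most $Kn_2$ polynomial evaluations. Each extension question involves constantly many points and is answered by enumeration. So both training and evaluation of $h$ take the stated time.

(b) The sets on which a linear classifier disagrees with a fixed target have VC dimension $O(d)$. Let $n=VC(O(d),\epsilon/4,1/10)$. By (a) and Lemma 9, we can obtain $h$ with $\mathrm{err}(h)\le\min(\epsilon/8,1/(10n))$, attained at some automorphism $\sigma$.

Label $n$ fresh points by $h$ and look for a consistent linear classifier by linear programming. With probability at least $0.8$, all these labels agree with $\sigma\circ f$ and the result is within $\epsilon/4$ of $\sigma\circ f$. Repeat $O(\log(1/\delta))$ times. Estimate the disagreement of each result with $h$ to within $\epsilon/8$, and keep the best. Its error is at most $3\epsilon/4$.

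(c) Run (a) for each of the constantly many candidate languages, with an accuracy small enough for Lemma 9 and for (b). In Lemma 9, use the known bound in place of $k$. The time bound and the soundness of `verify` hold for wrong candidates too.

With high probability, the run for $\Gamma$ succeeds, and by Lemma 9, $\Gamma$ has a homomorphism to every successful candidate. Among the successful candidates that have a homomorphism to all the others, choose one, $\Gamma'$, with the fewest labels. Then $\Gamma'$ has no more labels than $\Gamma$, and there are homomorphisms $\Gamma\to\Gamma'\to\Gamma$. Their composition is an automorphism. So the first map is a bijection whose inverse is a homomorphism, and $\Gamma'$ is isomorphic to $\Gamma$. Finish as in (b). ■

## 6. Languages that are not cores

### 6.1. Few examples suffice

Two distinct labels are *twins* if changing a single entry of a tuple from one to the other never affects membership in any relation. Neither co-training nor the differ-by-one language on ten digits has twins.

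**Proposition 11** *If $\Gamma$ has no twins, then $\mathrm{poly}(d,1/\lambda,1/\epsilon,\log(1/\delta))$ examples suffice, without regard to time, to reach error $\epsilon$ with probability $1-\delta$.*

**Proof** For a linear classifier $g$, let $E_R(g)=\{\mathbf x:g(\mathbf x)\in R\}$. These sets have VC dimension $O(d)$. Among the classifiers that satisfy all sampled examples, choose $g$ minimizing an empirical estimate of $\sum_R\mu^{r_R}(E_R(g))$.

By (1) and the VC bound, each $E_R(f)\setminus E_R(g)$ has small measure. By uniform convergence, the total measure for $g$ barely exceeds that for $f$. So $\mathrm{poly}(d,1/\lambda,1/\theta,\log(1/\delta))$ examples make every symmetric difference $E_R(f)\triangle E_R(g)$ have measure at most $\theta$. It follows that $\mathbf a\in R\iff\mathbf b\in R$ whenever $\alpha^r\prod_i\mu_{a_i}(g=b_i)>\theta$.

Take $\theta<\epsilon(\alpha/k)^r$, and let $\phi(a)$ be a most likely value of $g$ under $\mu_a$. Then $\mathbf a\in R\iff\phi(\mathbf a)\in R$. Two labels with the same image would be twins, so $\phi$ is an automorphism, and we may assume it is the identity. If $\mu_a(g=b)>\epsilon/k$ for some $b\ne a$, then $a$ and $b$ are twins. Hence $\mathrm{err}(g)\le\epsilon$. ■

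### 6.2. The hard instances

**Assumption 12 (LWE)** *For every constant $C$ there are an efficiently computable modulus $q$, with $n^C\le q\le n^{O(1)}$, and a distribution $\chi$ on the integers in $[-n,n]$, with the following property. For $s\sim\chi^n$, no polynomial-time algorithm distinguishes with constant advantage between samples $(u,\langle u,s\rangle+e\bmod q)$, where $u\in\mathbb Z_q^n$ is uniform and $e\sim\chi$, and uniform samples.*

This is the assumption of Regev (2009) in the normal form of Applebaum et al. (2009), with Gaussian noise of width $O(\sqrt n)$ truncated at $n$. *Subexponential LWE* asserts the same for time $2^{n^c}$, for some $c>0$.

Let $\Gamma$ not be a core. Some power of a non-injective endomorphism is idempotent. Call it $\phi$. Its image $V$ consists of the *visible* labels, which $\phi$ fixes. The set $H=[k]\setminus V$ of *hidden* labels is nonempty.

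A point will show $\phi$ of its label in the clear, together with an LWE ciphertext. A polynomial of constant degree can decrypt the ciphertext only when there is no wrap-around modulo $q$, and the reduction cannot tell when that happens. We arrange for the encrypted messages to test this event themselves, so that a whole tuple switches between the labels $\mathbf a$ and $\phi(\mathbf a)$.

Put
$$M=\lfloor q/(4n^2)\rfloor,\qquad A=10n^4+1,\qquad\Psi=kA^r,\qquad W=5n\Psi,\qquad\mathcal J=\{-\Psi,\dots,\Psi\}\setminus[k].$$
We take $C$ large in terms of $r$, and $n$ large. For $u\in\{0,\dots,q-1\}^n$, let $\bar u=\lfloor u/M\rfloor$ coordinatewise and $T(u)=\langle\bar u,s\rangle$. Since $\|\bar u\|_\infty\le5n^2$ and $\|s\|_1\le n^2$,
$$|T(u)|\le5n^4,\qquad|\langle u,s\rangle-MT(u)|\le q/4. \tag{4}$$

Call $u$ *safe* if changing each coordinate by at most $W$ keeps it in $\{0,\dots,q-1\}^n$ and leaves $\bar u$ unchanged. A uniform $u$ is unsafe with probability at most $4nW/M\le1/(2r)$.

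The sampler takes an integer parameter $t\in[-5n^4,5n^4]$ and a *pattern* $\mathbf a\in R$. Let $I=\{i:a_i\in H\}$. It draws oracle samples $(u_i^\circ,v_i^\circ)$ for $i\le r_R$ and computes
$$g=k\sum_{i\in I}A^{i-1}\,\overline{u_i^\circ},\qquad g_0=k\sum_{i\in I}A^{i-1}t .$$
Modulo $q$, it sets
$$
\begin{aligned}
u_i&=u_i^\circ-5n\,g,& v_i&=v_i^\circ-Mt+5n(a_i-g_0)&&\text{for }i\in I,\\
u_i&=u_i^\circ,& v_i&=v_i^\circ-Mt+5n\psi_i&&\text{for }i\notin I,
\end{aligned}
$$
where the $\psi_i$ for $i\notin I$ are independent and uniform in $\mathcal J$. If some $u_i$ is unsafe, it starts again with the same pattern. Otherwise it outputs the points $x_i=(\phi(a_i),u_i,v_i)$, with $v_i$ represented in $(-q/2,q/2]$. The distribution $D_R$ uses a uniformly random pattern in $R$.

**Lemma 13** *The output vectors $u_i$ are independent and uniform on the safe set. With a uniform oracle, the $v_i$ are uniform and independent of everything else. With an LWE oracle,*
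$$v_i\equiv\langle u_i,s\rangle-Mt+e_i+5n\psi_i\pmod q,$$
*where the $e_i\sim\chi$ are independent of each other and of all $u_j,\psi_j$. If $T(u_j)=t$ for all $j\in I$, then $\psi_i=a_i$ for all $i\in I$. Otherwise every $\psi_i$ lies in $\mathcal J$.*

**Proof** We have $\|5ng\|_\infty\le W$. So if all $u_i$ are safe, then $\overline{u_i^\circ}=\bar u_i$. The output thus determines $g$, and hence the input vectors. Conversely, given any safe tuple, compute $g$ from it and add $5ng$ to its members indexed by $I$. This changes no $\bar u_i$, so it produces a preimage.

Accepted inputs are therefore in bijection with safe tuples. This gives the law of the $u_i$ and shows that an attempt is accepted with probability at least $1/2$. Acceptance depends only on the $u_i^\circ$, which gives the claims about the $e_i$ and about the uniform oracle.

For $i\in I$, substituting $v_i^\circ\equiv\langle u_i+5ng,s\rangle+e_i$ gives the stated formula with
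$$\psi_i=a_i+kZ,\qquad Z=\sum_{j\in I}A^{j-1}\big(T(u_j)-t\big).$$
Each difference has absolute value less than $A$. So $|Z|<A^r$, and $Z=0$ exactly when all the differences vanish. If $Z\ne0$, then $\psi_i\notin[k]$ and $|\psi_i|\le\Psi$. ■

Represent a point $(b,u,v)$ by all monomials of degree at most $2k$ in $(u,v)$, placed in a block of coordinates reserved for $b$. This map does not use $s$. Its dimension is $d=n^{\Theta(1)}$, and $B=O(\log n)$.

Let $\kappa=1/(|\Gamma|rk^r)$. A draw from $\mu$ uses any given relation, pattern and position with probability at least $\kappa$.

**Lemma 14** *Use an LWE oracle, and let $t$ be a most likely value of $T(u)$ for a uniform safe $u$. Then the $D_R$ form an instance for $\Gamma$ with $\rho=3/4$, with usual margin $1/\mathrm{poly}(d)$ after scaling, and with $\lambda=1/\mathrm{poly}(d)$.*

**Proof** *Labels.* For an output point $x=(b,u,v)$ with message $\psi$, define the integer $\Lambda=v-\langle u,s\rangle+Mt$. There are two cases.

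If $\psi=a\in H$, then $T(u)=t$. By (4), the integer $\langle u,s\rangle-Mt+e+5na$ has absolute value less than $q/2$, so it equals $v$. Thus $|\Lambda-5na|\le n$. We set $f(x)=a$.

If $\psi\in\mathcal J$, then for every $a\in H$ the number $\Lambda-5na$ is congruent to $e+5n(\psi-a)$, whose absolute value lies in $[4n,q/2]$. Thus $|\Lambda-5na|\ge4n$. We set $f(x)=b$.

The cases are distinguished by $\Lambda$, so $f$ is well defined. By Lemma 13, the labels of a tuple with pattern $\mathbf a$ are $\mathbf a$ or $\phi(\mathbf a)$, and both lie in $R$.

*Margin.* For $a\in H$, let $P_a=(\Lambda-5na)^2$. At a point with first entry $b$, give

- the label $b$ the score $\prod_{a'\in H}P_{a'}$,
- each $a\in H$ with $\phi(a)=b$ the score $4n^2\prod_{a'\in H\setminus\{a\}}P_{a'}$,
- every other label the score 0.

These scores are nonnegative and linear in the representation. If $f(x)=a\in H$, then $P_a\le n^2$ and all other $P_{a'}\ge16n^2$. If $f(x)=b$, then all $P_{a'}\ge16n^2$. In both cases the correct score is positive and at least four times any other. Features and weights are integers of size $\mathrm{poly}(n)$, and the correct score leads by at least 1. Scaling therefore gives a usual margin of $1/\mathrm{poly}(n)$.

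*Weak dependence.* For $a\in H$, let $\nu_a$ be the law of a point with first entry $\phi(a)$, with $u$ uniform among safe vectors having $T(u)=t$, and with $\psi=a$. For $b\in V$, let $\nu_b$ be the law of a point with first entry $b$, uniform safe $u$, and uniform $\psi\in\mathcal J$. In both, $e\sim\chi$.

The function $T$ takes at most $A$ values, so $\Pr[T(u)=t]\ge1/A$. By Lemma 13, for every $\mathbf a\in R$,
$$D_R\ \ge\ (kA)^{-r}\bigotimes_i\nu_{a_i}.$$

It remains to compare $\nu_a$ with $\mu_a$. For hidden $a$, Lemma 13 gives $\mu_a=\nu_a$. For visible $b$ we have $\mu(f=b)\ge\kappa$, since $b$ occurs in some pattern. A point determines its triple $(u,e,\psi)$, and $(u,e)$ has the same law in every position of every pattern. Hence $\mu(x)\le|\mathcal J|\,\nu_b(x)$ whenever $f(x)=b$, and so $\mu_b\le(2\Psi/\kappa)\nu_b$. Assumption 2 holds with $\lambda=(\kappa/(2\Psi kA))^r$. ■

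### 6.3. The dichotomy

**Theorem 15** *Let $\Gamma$ be any language that is not a core. Under LWE, no polynomial-time learner reaches error $\epsilon$ with probability $2/3$ on all instances with $\rho=3/4$ in which $\lambda$, $\epsilon$ and the usual margin are at least $1/\mathrm{poly}(d)$. Under subexponential LWE, time $2^{d^{\Omega(1)}}$ is required. Both statements hold for arbitrary hypotheses that can be evaluated within the time bound, even if error is measured up to any permutation of the labels and the learner receives a constant number of random labeled examples of each class.*

**Proof** Fix a pattern $\mathbf a$ with a hidden label $a$ in position $i$. Let $\omega$ and $\omega'$ be the laws of the $i$-th point for the patterns $\mathbf a$ and $\phi(\mathbf a)$. Both can be sampled from the oracle. With a uniform oracle, $\omega=\omega'$ for every $t$, by Lemma 13.

Now take an LWE oracle and the value of $t$ from Lemma 14. Then $\omega(f=a)\ge A^{-r}$ and $\omega'(f=a)=0$. Also $\mu\ge\kappa\omega$ and $\mu\ge\kappa\omega'$. Set $\epsilon=\kappa A^{-r}/4$. If $h$ is within $\epsilon$ of $\sigma\circ f$ for a permutation $\sigma$, then
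$$\omega(h=\sigma(a))-\omega'(h=\sigma(a))\ \ge\ A^{-r}-2\epsilon/\kappa\ =\ A^{-r}/2 .$$

The distinguisher tries all $A$ values of $t$. For each, it runs the learner, enforcing its time bound. It then uses fresh samples to estimate $\omega(h=b)-\omega'(h=b)$ to within $A^{-r}/8$, for every label $b$. It answers "LWE" if some estimate exceeds $A^{-r}/4$. With a uniform oracle this happens with probability $o(1)$. With an LWE oracle it happens with probability at least $2/3-o(1)$.

To supply labeled examples, draw points from $\mu$ and declare the required labels. With probability $\alpha^{O(1)}=1/\mathrm{poly}(n)$, all declarations are right, and the points then have the correct laws. Polynomially many repetitions restore the success probability. The analysis for the uniform oracle is unchanged.

The total time is polynomial in $n$ and in the learner's time. Since $d=n^{\Theta(1)}$, both claims follow. ■

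Theorems 10 and 15 together give the classification.

**Corollary 16** *Let $\Gamma$ be any language, and consider learning the target from weakly dependent unlabeled tuples, with $B$, $1/\lambda$ and $1/\epsilon$ polynomial in $d$.*

1. *Under LWE, linear classifiers with multiplicative margin $1/2$ are learnable in polynomial time if and only if $\Gamma$ is a core.*
2. *Under subexponential LWE, linear classifiers with inverse-polynomial margin are learnable in time $d^{O(\log d)}$ if $\Gamma$ is a core, and require time $2^{d^{\Omega(1)}}$ otherwise.*

## 7. Open problems

Can every core be learned in polynomial time at inverse-polynomial margin? The margin enters our proof only through the degree in Lemma 3, and the same logarithm appears in algorithms for intersections of halfspaces with a margin. A second question is how the classification changes when the constraints are occasionally violated. A third is to find the invariant of a core that governs the best exponent of $d$.
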